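\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\btau}{\boldsymbol{\tau}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Nonparametric identification of infectious disease intervention effects when infectiousness is unmeasured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Infected individuals differ in how long and how strongly they transmit, and vaccine trials rarely record either. In a cluster of three or more people, this variation turns the waiting times to infection of the remaining members into dependent competing risks. Existing nonparametric identification results for contagion, susceptibility, and infectiousness effects require these waiting times to be independent given measured covariates. They therefore exclude even the standard SIR epidemic with unobserved recovery. In this paper, we allow the times at which a case makes infectious contact with the other members to have an arbitrary joint distribution, and require independence only between different sources of infection. We prove that infection times determine all of these distributions, with a Lipschitz inverse. The result holds for every cluster size and uses no hazard model, no smoothness, and no data on recovery or on who infected whom. It identifies the exposure-controlled effects and a decomposition of the indirect effect into contagion and infectiousness components. An estimator computed by linear programming attains the rate $N^{-1/2}$ from $N$ clusters. By comparison, the identification formula derived under independence can report an infectiousness effect arbitrarily close to $+1$ for a vaccine that makes every case less infectious.
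\end{abstract}

\section{Introduction}

A vaccine can protect the contacts of its recipient in two ways: it can prevent the recipient's infection, and it can make that infection less transmissible. Studies of households and other small clusters are a main source of evidence about these effects. Their interpretation is complicated by large differences in infectiousness between cases \cite{lloyd}. A pooled analysis of 17 household studies of SARS-CoV-2, for example, estimated that the most infectious fifth of cases were about three times as infectious as the average case \cite{tsang}. The duration and intensity of shedding that produce such differences arise after treatment and are seldom measured.

The causal inference literature has defined vaccine effects for clusters \cite{hudgens08} and separated contagion from infectiousness in pairs \cite{hudgens06,vanderweele,clc}. Cai, Kenah, and Crawford \cite{ckc} extended this separation to clusters of any size. Their identification theorem treats the uninfected members as competing to become the next case, and assumes that the competing waiting times are independent given measured covariates. Variation in infectiousness does not violate this assumption in a pair, because a case has only one person to infect. It does in any larger cluster, since a case who recovers early spares all contacts at once. For estimation, those authors adopt a Cox-type hazard model, and they list the need for such a model among the limitations of their approach.

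Epidemic theory has long allowed dependence among the contacts made by one case \cite{kuulasmaa,ball,kenahrobins}. Statistical analyses usually accommodate it through a parametric distribution for the infectious period or for a scalar measure of infectiousness \cite{addy,cauchemez,tsang,anderson}. Kenah's nonparametric and semiparametric methods \cite{kenah13,kenah15} leave the transmission hazard unspecified but take infectious periods as known, and applications may fix them by assumption \cite{sharker}. There is reason to expect that some such restriction is unavoidable. Tsiatis \cite{tsiatis} showed that dependent competing risks are not identified from the time and cause of the first event, and the usual remedy combines a regression model with continuously varying covariates \cite{heckman}. Later infections in a cluster are observed, but they do not obviously help, because every new case brings another unknown distribution of transmission times.

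In this paper, we show that no restriction on this dependence is needed. Each member of a cluster of size $n$ has a vector of $n-1$ transmission times with an arbitrary distribution. If different sources of infection act independently and a positivity condition holds, infection times identify all $n$ of these distributions (Theorem~\ref{thm:main}). They can also be estimated at the parametric rate, as can the resulting causal effects (Theorem~\ref{thm:est}). To our knowledge, neither conclusion was previously known. The argument has two parts. First, if the transmission distributions of the other members were known, their contribution to an outbreak could be removed by a bounded linear operation. Second, a secondary case is always at an earlier stage of infection than the index case, and this makes the circular dependence among the unknown distributions a contraction. We also allow for selection of cases and for changes over calendar time, show that two cross-world estimands of \cite{ckc} cease to be identified, and compute the error made by assuming independence.

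\section{Setting and notation}

Clusters are independent, and we describe one with $n\ge2$ members, all uninfected at time $0$. Let $\X\in\{0,1\}^n$ be the treatments and $\bL$ the measured covariates. As in \cite{ckc}, $\tau_{0i}(x_i)$ is the potential time of the first infectious contact with $i$ from outside the cluster. Likewise $\tau_{ji}(x_j,x_i)$ is the potential time from infection of $j$ to the first infectious contact from $j$ to $i$. All of these times lie in $(0,\infty]$, where $\infty$ means that no contact occurs. We call
\[
\btau_j(\x)=\big(\tau_{ji}(x_j,x_i)\big)_{i\ne j}
\]
the \emph{transmission vector} of $j$. The potential infection times solve
\begin{equation}
T_i(\x)=\min\Big\{\tau_{0i}(x_i),\ \min_{j\ne i}\big(T_j(\x)+\tau_{ji}(x_j,x_i)\big)\Big\},
\label{eq:model}
\end{equation}
so they are the lengths of shortest paths from an external vertex $0$. If the infection times of the others are set to $\bh=(t_j)_{j\ne i}$, the potential outcome of $i$ at time $t$ is
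\[
Y_i(t;\x,\bh)=\one\Big\{\tau_{0i}(x_i)\wedge\min_{j\ne i}\big(t_j+\tau_{ji}(x_j,x_i)\big)\le t\Big\}.
\]
Follow-up ends at $t^*$. We observe $(\X,\bL,\bT\wedge t^*)$, where $\bT$ is the vector of realized infection times and the minimum is taken in each coordinate.

We compare distributions using a version of the Kolmogorov distance that includes differences of times. For a vector $u$, adopt the convention $u_0=0$. A \emph{zone} is a finite intersection of sets of the form $\{u_i-u_k\le c\}$ or $\{u_i-u_k<c\}$, where either index may be $0$. For a finite signed measure $\sigma$ on vectors of times, let
\[
\|\sigma\|_b=\sup_{Z\text{ a zone}}\big|\sigma\{u:u\wedge b\in Z\}\big|.
\]
Rectangles are zones. Thus $\|\nu-\nu'\|_b=0$ exactly when $\nu$ and $\nu'$ agree after truncation at $b$.

\section{Identification of transmission distributions and potential outcomes}

\subsection{Assumptions}

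\begin{assumption}[Independent sources]
Given $\bL$, the $n$ external contact times $\tau_{0i}(\cdot)$ and the $n$ transmission vectors $\btau_j(\cdot)$ are mutually independent.
\label{as:ind}
\end{assumption}
Assumption~\ref{as:ind} places no condition on the joint distribution within $\btau_j$. It covers SIR and SEIR epidemics with unobserved latent and infectious periods, random shedding trajectories, self-isolation, and events at which one case infects several people simultaneously. Treatment may alter any of these features. The distributions may be continuous, discrete, or singular. The pairwise hazard model of \cite[Section 5]{ckc} is the special case in which the coordinates of each $\btau_j$ are also independent.

\begin{assumption}[Treatment exchangeability and consistency]
Given $\bL$, the allocation $\X$ is independent of the collection of all potential contact times, and $\bT=\bT(\X)$.
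\label{as:exch}
\end{assumption}
The independence in Assumption~\ref{as:exch} is ensured by randomization. From now on, probabilities are conditional on $\bL=\bl$. We consider allocations $\x$ of positive conditional probability, and omit $\x$ when it is fixed.

Write $t^*=s_0+a$ with $s_0,a>0$. Let $A_j$ be the event that $j$ is the sole index case and is infected by time $s_0$:
\[
A_j=\{T_j\le s_0,\ T_j<T_i\text{ for all }i\neq j\}=\{\tau_{0j}\le s_0,\ \tau_{0j}<\tau_{0i}\text{ for all }i\ne j\}.
\]

\begin{assumption}[Positivity]
For every $j$,
\[
\Pr(A_j)>0,\qquad \Pr(\tau_{0j}\ge t^*)>0,\qquad \Pr\big(\min_{i\ne j}\tau_{ji}\ge a\big)>0.
\]
\label{as:pos}
\end{assumption}
Assumption~\ref{as:pos} says that each member can be the index case, can escape external infection, and can fail to transmit. Suppose that the external hazards are positive and that all cumulative hazards, given unmeasured infectiousness, are finite. Then the assumption holds for every $a<t^*$.

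\subsection{Identification of transmission distributions}

Let $S_j(t)=\Pr(\tau_{0j}>t)$, let $\mu_j$ be the distribution of $\btau_j$, and write $\theta=(S_j,\mu_j)_{j=1}^n$. Let $P_\theta$ be the distribution of $\bT$ given $\X=\x$. The first infection in a cluster is external, so the $S_j$ are identified by the usual argument for independent competing risks. The difficulty lies in $\mu=(\mu_1,\ldots,\mu_n)$.

Fix an index case $j$, and let $J$ be the set of other members. Collect the contact times that compete with those of $j$ in an array $\xi$, with
\[
\xi_{0i}=\tau_{0i}-\tau_{0j},\qquad \xi_{ki}=\tau_{ki}\qquad(i,k\in J,\ k\ne i).
\]
On $A_j$ these entries are positive. Let $d_\xi(k,i)$ be the shortest path length from $k$ to $i$ with edge lengths $\xi$, where $d_\xi(i,i)=0$, and define
\[
\Phi_\xi(u)_i=\min_{k\in\{0\}\cup J}\big(u_k+d_\xi(k,i)\big),\qquad i\in J.
\]
On $A_j$ we have $(T_i-T_j)_{i\in J}=\Phi_\xi(\btau_j)$.

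Let $\rho_j$ and $Q_j$ be the distributions of $(\xi_{0i})_{i\in J}$ and $(T_i-T_j)_{i\in J}$ given $A_j$. After truncation at $a$, the first is determined by the $S_i$ and the second is observable. Let $K_j(\rho_j,\mu)$ be the Markov kernel that sends $u$ to $\Phi_\xi(u)$, when the rows of $\xi$ are drawn independently from $\rho_j$ and from $\mu_k$, $k\in J$. By Assumption~\ref{as:ind},
\begin{equation}
Q_j=\mu_jK_j(\rho_j,\mu),\qquad j=1,\ldots,n.
\label{eq:self}
\end{equation}
Each equation is linear in $\mu_j$, with coefficients that depend on all of the other unknowns. We first invert one equation.

\begin{lem}[Removal of competing sources]
Let $\xi$ be a random array with positive entries and any joint distribution such that $\Pr(\text{all entries of $\xi$ are at least }a)\ge c>0$. Let $K$ be the kernel of $u\mapsto\Phi_\xi(u)$. There is a constant $C_1$, depending only on $n$ and $c$, such that
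\[
\|\sigma\|_b\le C_1\|\sigma K\|_b
\]
for every $b\le a$ and every finite signed measure $\sigma$.
\label{lem:inv}
\end{lem}

When only the entries $\xi_{0i}$ are finite, $K$ describes independent multivariate censoring \cite{dabrowska}, which is undone by dividing survival functions. In general, the time that censors one coordinate of $u$ depends on the other coordinates of $u$, and survival functions do not factor. The proof shows instead that a long run of independent copies of $\Phi_\xi$ is very unlikely to change a vector at every step. This makes a Neumann series for the inverse converge for every $c>0$.

Our main result solves the whole system. Define
\[
d(\theta,\theta')=\max_j\Big\{\sup_{t<t^*}|S_j(t)-S_j'(t)|+\|\mu_j-\mu_j'\|_a\Big\}.
\]

\begin{thm}[Identification under arbitrary variation in infectiousness]
Suppose Assumptions~\ref{as:ind}--\ref{as:pos} hold at $\theta$. There is a finite constant $C$, depending on $\theta$, $s_0$, and $a$, such that
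\[
d(\theta,\theta')\le C\,\|P_\theta-P_{\theta'}\|_{t^*}
\]
for every model $\theta'$ with independent sources. In particular, the observed infection times identify the joint distribution of $\btau_j\wedge a$ for every $j$. These distributions are the unique solution of \eqref{eq:self} after truncation at $a$.
\label{thm:main}
\end{thm}

The competing model $\theta'$ need not satisfy positivity or be close to $\theta$. Because the theorem recovers joint distributions, it also identifies the distribution of the number of people contacted by a case within time $a$ of infection, and the distribution of who infected whom before time $a$.

\begin{cor}[Exposure-controlled average potential outcomes]
Under Assumptions~\ref{as:ind}--\ref{as:pos}, for every $t<a$ and every history $\bh$,
\begin{equation}
\E[Y_i(t;\x,\bh)]=1-S_i(t)\prod_{j\ne i}\mu_j\{u:u_i>t-t_j\},
\label{eq:controlled}
\end{equation}
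and the right side is identified.
\label{cor:controlled}
\end{cor}

The independence that remains in Assumption~\ref{as:ind} cannot simply be dropped, even for an inert vaccine. If external times could be arbitrarily dependent, we could replace them by $\bT$ and remove all transmission. If different transmission vectors could be arbitrarily dependent, we could replace each $\tau_{ji}$ by the shortest path length from $j$ to $i$. Neither replacement changes $\bT$, but for $n\ge3$ both generally change the controlled outcomes.

\subsection{Selection of cases and dependence on calendar time}

Theorem~\ref{thm:main} assumes that the infectiousness of a case is unrelated to the time of infection. This may fail because people who are readily infected outside the cluster are also more infectious, a form of the selection problem studied in \cite{hudgens06}. It may also fail because transmission is seasonal or vaccine effects wane. Identification survives either departure.

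\begin{thm}[Infectiousness related to the time of infection]
Suppose Assumption~\ref{as:exch} holds, and let $B<\infty$.
\begin{enumerate}
\item[(a)] Let the $n$ pairs $(\tau_{0j},\btau_j)$ be independent, with arbitrary dependence within each pair. Suppose each $\tau_{0j}$ is finite and has hazard at most $B$, and $\Pr(\min_i\tau_{ji}>v\mid\tau_{0j})\ge e^{-Bv}$ for all $v>0$. Among models with independent pairs, the distribution of $\bT$ under unlimited follow-up determines the distribution of every pair.
\item[(b)] Let the sources be independent, and let $j$ have the transmission vector $\btau_j^s$ if infected at time $s$. Suppose $\btau_j^s$ is a jointly measurable process whose marginal distribution $\mu_j^s$ is weakly continuous in $s$. Suppose also that the external hazards lie in $(0,B]$ and that $\mu_j^s\{\min_i u_i>v\}\ge e^{-Bv}$ for all $s$ and $v$. Among such models, the distribution of $\bT\wedge t^*$ determines $\mu_j^s$ truncated at $t^*-s$, for every $j$ and every $s<t^*$.
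\end{enumerate}
\label{thm:ext}
\end{thm}

In case (a), equation \eqref{eq:controlled} holds unchanged, because its factors refer to different individuals. In case (b), it holds with $\mu_j^{t_j}$ in place of $\mu_j$. We return to Assumptions~\ref{as:ind}--\ref{as:pos} for the rest of the paper.

\section{Causal effects on the risk difference scale}

The exposure-controlled contagion, susceptibility, and infectiousness effects of \cite{ckc} are differences of \eqref{eq:controlled} between two values of $\bh$, of $x_i$, and of the other treatments $\x_{(i)}$, respectively. Corollary~\ref{cor:controlled} identifies all three. Their exposure-marginalized susceptibility effect is a contrast of $\Pr(T_i(\x)\le t)$ and is identified by Assumption~\ref{as:exch} alone.

The exposure-marginalized contagion and infectiousness effects of \cite{ckc} behave differently. Let $\mathbf H^*_{(i)}(\x')$ be the infection history of the others under allocation $\x'$ when $i$ cannot transmit. These effects are contrasts of $\E[Y_i(t;\x,\mathbf H^*_{(i)}(\x'))]$, with $\x_{(i)}\ne\x'_{(i)}$ in one term.

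\begin{prop}[Failure of cross-world identification]
For every $n\ge3$, there are two models satisfying Assumptions~\ref{as:ind}--\ref{as:pos} that give the same joint distribution of contact times under each allocation, but different exposure-marginalized contagion and infectiousness effects.
\label{prop:cross}
\end{prop}

These estimands require one case to transmit to $i$ as if vaccinated, and to a third person as if unvaccinated. Unmeasured infectiousness is then a recanting witness in the sense of \cite{avin}. We can avoid this by splitting each treatment into two components, following \cite{robinsrichardson}; see \cite{shpitser} for another use of treatment splitting under interference.

\begin{defn}[Contagion and infectiousness components]
Let $\psi_i(t;\x,\z)$ be the probability that $i$ is infected by time $t$ when \eqref{eq:model} is run with the contact times $\tau_{0k}(x_k)$ and $\tau_{jk}(z_j,x_k)$. Thus $\x$ governs susceptibility and $\z$ governs infectiousness. For $x_i=x_i'$, decompose the indirect effect as
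\begin{multline*}
\Pr(T_i(\x)\le t)-\Pr(T_i(\x')\le t)\\
=\underbrace{\psi_i(t;\x,\x)-\psi_i(t;\x,\x')}_{\text{infectiousness}}
+\underbrace{\psi_i(t;\x,\x')-\psi_i(t;\x',\x')}_{\text{contagion}}.
\end{multline*}
\end{defn}

For $n=2$, $\psi_i$ is the exposure-marginalized outcome of \cite{clc,ckc}. For every $n$, the first component vanishes if treatment does not affect infectiousness, and the second vanishes if it does not affect susceptibility.

\begin{cor}[Identification of the components]
Suppose Assumptions~\ref{as:ind}--\ref{as:pos} hold at $\x$ and at the allocations $(z_j,\x_{(j)})$, $j=1,\ldots,n$. Then $\psi_i(t;\x,\z)$ is identified for $t<a$. If two models are within $d$-distance $\delta$ at each of these allocations, their values of $\psi_i$ and of \eqref{eq:controlled} differ by at most $2n\delta$.
\label{cor:split}
\end{cor}

\section{Statistical estimation without a hazard model}

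Suppose we observe $N$ independent clusters with $(\X,\bL)=(\x,\bl)$. The estimator reweights the observed outbreaks until \eqref{eq:self} holds approximately. For an integer $m\ge2$, define a norm that emphasizes the early stages of an outbreak:
\begin{equation}
|\sigma|_m=\sum_{q=1}^m m^{1-q}\|\sigma\|_{qa/m}.
\label{eq:weighted}
\end{equation}

\begin{enumerate}
\item Estimate each $S_i$ by the Kaplan--Meier method, treating an earlier infection of another member as censoring. Place any remaining mass at $t^*$. Compute $\hat\rho_j$ from the product of the estimated distributions.
\item Let $\hat Q_j$ be the empirical distribution of $(T_i-T_j)_{i\ne j}\wedge a$ among clusters in which $A_j$ occurs. Let $\mathcal M_j$ be the set of probability distributions on these observed vectors.
\item For each $m=2,\ldots,N$, start from $\mu'=(\hat Q_1,\ldots,\hat Q_n)$ and apply $N$ times the simultaneous update
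\[
\mu_j'\ \leftarrow\ \operatorname*{arg\,min}_{\nu\in\mathcal M_j}\big|\nu K_j(\hat\rho_j,\mu')-\hat Q_j\big|_m,\qquad j=1,\ldots,n.
\]
\item Among the $N-1$ results, let $\hat\mu$ minimize $\max_j\|\mu_j'K_j(\hat\rho_j,\mu')-\hat Q_j\|_a$.
\end{enumerate}

Ties are broken by a fixed rule. The estimator $\hat\theta=(\hat S,\hat\mu)$ may be defined arbitrarily if some $A_j$ never occurs. The measures in step 3 are supported on $O(N^{2n})$ points, from which zones cut out polynomially many subsets. For fixed $n$, each update is therefore a linear program with polynomially many variables and constraints.

\begin{thm}[Estimation at the parametric rate]
Under Assumptions~\ref{as:ind}--\ref{as:pos},
\[
d(\hat\theta,\theta)=O_P(N^{-1/2}).
\]
With at least $N$ clusters at each allocation involved, the plug-in estimators of $\E[Y_i(t;\x,\bh)]$ and $\psi_i(t;\x,\z)$ have error $O_P(N^{-1/2})$, uniformly over $t<a$ and over all histories $\bh$.
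\label{thm:est}
\end{thm}

The exponent does not depend on the cluster size, although each unknown distribution has dimension $n-1$. Theorem~\ref{thm:main} also gives confidence regions. Let $P_N$ be the empirical distribution of $\bT\wedge t^*$.

\begin{cor}[Finite-sample confidence regions]
For $0<\omega<1$, let
\[
\epsilon_N^2=\frac{32}{N}\Big(n(n+1)\log(N+1)+\log\frac8\omega\Big),\qquad
\Theta_N=\{\theta':\|P_{\theta'}-P_N\|_{t^*}\le\epsilon_N\}.
\]
Under Assumptions~\ref{as:ind}--\ref{as:pos}, with probability at least $1-\omega$, the region $\Theta_N$ contains $\theta$ and lies within $d$-distance $2C\epsilon_N$ of it.
\label{cor:ci}
\end{cor}

\section{Comparison to identification under independent waiting times}

Theorem 1 of \cite{ckc} expresses the controlled outcome as
\[
g_i(t;\x,\bh)=1-\exp\Big(-\int_0^t\lambda_i^{\mathrm{obs}}(s\mid\x,\bh)\,ds\Big),
\]
where $\lambda_i^{\mathrm{obs}}$ is the observable hazard of $i$ given the infection history before $s$. That theorem assumes independent waiting times. We evaluate its formula when the only departure from this assumption is unmeasured infectiousness.

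\begin{prop}[Error due to unmeasured infectiousness]
Let every external hazard equal a constant $\alpha>0$. Given independent, unmeasured, absolutely continuous functions $\Gamma_j$, let the $\tau_{ji}$ be independent with cumulative hazards $e^{\beta_2x_j}\Gamma_j$.
\begin{enumerate}
\item[(a)] If $\bh$ infects only one untreated individual $j$, at time $s<t$, then
\[
1-\E[Y_i(t;\x,\bh)]=e^{-\alpha t}\,\E e^{-\Gamma_j(t-s)},\qquad
1-g_i(t;\x,\bh)=e^{-\alpha t}\big(\E e^{-(n-1)\Gamma_j(t-s)}\big)^{\frac1{n-1}}.
\]
\item[(b)] For $n=3$ and any $\epsilon>0$, there is such a model with $\beta_2<0$ and $\Gamma_j(v)=V_jv$ in which an exposure-controlled infectiousness effect is negative, while the corresponding contrast of $g_i$ exceeds $1-\epsilon$.
\end{enumerate}
\label{prop:bias}
\end{prop}

By (a) and Jensen's inequality, $g_i$ understates the risk from a single case whenever $n\ge3$ and $\Gamma_j(t-s)$ is not constant. Consider the Markov SIR epidemic with equal pairwise contact and recovery rates. The probability of infectious contact over the whole infectious period is $1/2$. The value implied by $g_i$ is $1-n^{-1/(n-1)}$, which is $0.42$, $0.37$, and $0.26$ for clusters of $3$, $4$, and $8$. The model in (b) is the Cox-type model of \cite{ckc} with one binary covariate for infectiousness left unmeasured.

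In these examples, the same data distribution also arises from independent waiting times with hazards $\lambda_i^{\mathrm{obs}}$, as in \cite{tsiatis}. In that second model, $g_i$ is the correct controlled outcome. Hence no identification theorem can cover both our model and the full nonparametric model of \cite{ckc}. An investigator must decide on scientific grounds whether independence holds between the sources of infection or between its recipients.

\section{Discussion}

Unmeasured infectiousness confounds the relationship between the infections of any two people who are exposed to the same case. We have shown that this confounding can be removed without measuring or modeling it. A cluster contains more information than a classical competing risks experiment because observation continues after the first secondary infection. The new case obscures later transmission by the index case, but its own transmission can be learned from clusters in which the roles are reversed. Theorem~\ref{thm:main} shows that this circular reasoning has exactly one solution.

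The results have several limitations. They require observed infection times, as do those of \cite{ckc}. They exclude unmeasured causes shared by the whole cluster, as well as unmeasured differences in susceptibility that act on contacts from several sources. The nonparametric model of \cite{ckc} permits the latter, so neither model contains the other. Theorem~\ref{thm:est} applies within strata of discrete covariates and gives a rate, but no limiting distribution. Its constant, as bounded by our proof, grows very quickly with $n$, and we have not studied performance in samples of realistic size. Parametric models may therefore remain preferable in small studies. For models with independent sources, our results show that conclusions about infectiousness are identified without the parametric form.

\begin{thebibliography}{99}\small
\bibitem{lloyd} J. O. Lloyd-Smith, S. J. Schreiber, P. E. Kopp, and W. M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature}, 438:355--359, 2005.
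\bibitem{tsang} T. K. Tsang et al. The effect of variation of individual infectiousness on SARS-CoV-2 transmission in households. \emph{eLife}, 12:e82611, 2023.
\bibitem{hudgens08} M. G. Hudgens and M. E. Halloran. Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.}, 103:832--842, 2008.
\bibitem{hudgens06} M. G. Hudgens and M. E. Halloran. Causal vaccine effects on binary postinfection outcomes. \emph{J. Amer. Statist. Assoc.}, 101:51--64, 2006.
\bibitem{vanderweele} T. J. VanderWeele, E. J. Tchetgen Tchetgen, and M. E. Halloran. Components of the indirect effect in vaccine trials. \emph{Epidemiology}, 23:751--761, 2012.
\bibitem{clc} X. Cai, W. W. Loh, and F. W. Crawford. Identification of causal intervention effects under contagion. \emph{J. Causal Inference}, 9:9--38, 2021.
\bibitem{ckc} X. Cai, E. Kenah, and F. W. Crawford. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493, 2021.
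\bibitem{kuulasmaa} K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. \emph{J. Appl. Probab.}, 19:745--758, 1982.
\bibitem{ball} F. Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Adv. Appl. Probab.}, 18:289--310, 1986.
\bibitem{kenahrobins} E. Kenah and J. M. Robins. Second look at the spread of epidemics on networks. \emph{Phys. Rev. E}, 76:036113, 2007.
\bibitem{addy} C. L. Addy, I. M. Longini, and M. Haber. A generalized stochastic model for the analysis of infectious disease final size data. \emph{Biometrics}, 47:961--974, 1991.
\bibitem{cauchemez} S. Cauchemez et al. A Bayesian MCMC approach to study transmission of influenza. \emph{Stat. Med.}, 23:3469--3487, 2004.
\bibitem{anderson} T. L. Anderson et al. Quantifying individual-level heterogeneity in infectiousness and susceptibility through household studies. \emph{Epidemics}, 44:100710, 2023.
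\bibitem{kenah13} E. Kenah. Non-parametric survival analysis of infectious disease data. \emph{J. R. Stat. Soc. B}, 75:277--303, 2013.
\bibitem{kenah15} E. Kenah. Semiparametric relative-risk regression for infectious disease transmission data. \emph{J. Amer. Statist. Assoc.}, 110:313--325, 2015.
\bibitem{sharker} Y. Sharker et al. Pairwise accelerated failure time regression models for infectious disease transmission in close-contact groups with external sources of infection. arXiv:1901.04916.
\bibitem{tsiatis} A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72:20--22, 1975.
\bibitem{heckman} J. J. Heckman and B. E. Honor\'e. The identifiability of the competing risks model. \emph{Biometrika}, 76:325--330, 1989.
\bibitem{dabrowska} D. M. Dabrowska. Kaplan--Meier estimate on the plane. \emph{Ann. Statist.}, 16:1475--1489, 1988.
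\bibitem{avin} C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. \emph{Proc. IJCAI}, 357--363, 2005.
\bibitem{robinsrichardson} J. M. Robins and T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press, 2010.
\bibitem{shpitser} I. Shpitser, E. Tchetgen Tchetgen, and R. Andrews. Modeling interference via symmetric treatment decomposition. arXiv:1709.01050, 2017.
\bibitem{gill} R. D. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.}, 18:1501--1555, 1990.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{dgl} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
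\end{thebibliography}

\appendix
\section{Proofs}

Call a map \emph{min-plus} if each output coordinate has the form $\min_k(u_k+c_{ki})$, where $k=0$ is allowed and the constants $c_{ki}\in[0,\infty]$ are not all infinite. Truncation and $\Phi_\xi$ are min-plus, as are compositions of min-plus maps. Put $\kappa=(n+1)^n$. In dimensions at most $n$,
\begin{equation}
\text{the preimage of a zone under a min-plus map is a disjoint union of at most $\kappa$ zones.}
\label{eq:pull}
\end{equation}
To see this, split the domain according to the least index attaining each minimum. Each piece is a zone, and on it every difference of outputs is a difference of inputs plus a constant. We also use the identity $\Phi_\xi(u)\wedge b=\Phi_\xi(u\wedge b)$, which follows from $d_\xi(i,i)=0$.

\begin{lem}[Long runs of changes are rare]
There are numbers $p_R$, depending only on $n$ and $R$, with $p_R^{1/R}\to0$ and the following property. Let $\xi^1,\ldots,\xi^R$ be independent and identically distributed arrays with positive entries. Outside an event of probability at most $p_R$, there is no $u^0\in[0,\infty)^J$ for which the sequence $u^r=\Phi_{\xi^r}(u^{r-1})$ satisfies $u^r\ne u^{r-1}$ for all $r\le R$.
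\label{lem:records}
\end{lem}

\begin{proof}
Suppose such a $u^0$ exists. The sequence is nonincreasing in each coordinate. In round $r$, let $z_r$ be the smallest new value among the coordinates that decrease, attained at $i_r$. The last edge of a shortest path to $i_r$ gives $k_r\in\{0\}\cup J$ with
\begin{equation}
z_r=u^r_{i_r}=u^r_{k_r}+\xi^r_{k_ri_r}.
\label{eq:edge}
\end{equation}
Let $I_r=\{i\in J:u_i^r<z_r\}$, and call $\ell_r=|I_r|$ the \emph{level} of the round. Coordinates in $I_r$ do not change in round $r$, so also $I_r=\{i\in J:u^{r-1}_i<z_r\}$. Since edge lengths are positive, $k_r\in I_r\cup\{0\}$.

Put two rounds in the same \emph{group} if they have the same level and the same edge $(k,i)$, and no round between them has a lower level. We claim that $\xi^r_{ki}$ strictly decreases along each group.

Let $r<r'$ belong to one group. We show by induction on $q=r,\ldots,r'$ that $u^q$ agrees with $u^r$ on $I_r$, and that its coordinates in $I_r$ are strictly smaller than all of its other coordinates. This holds for $q=r$. If it holds for $q-1$, then $I_r$ and $I_q$ are both sublevel sets of $u^{q-1}$. Since $|I_q|\ge|I_r|$, we have $I_r\subseteq I_q$. Thus the coordinates in $I_r$ stay fixed and below $z_q$, while every coordinate that changes is at least $z_q$. This completes the induction. In particular $u_k^{r'}=u_k^r$, and
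\[
u_k^r+\xi^{r'}_{ki}=u_i^{r'}<u_i^{r'-1}\le u_i^r=u_k^r+\xi^r_{ki},
\]
which proves the claim.

There are at most $n^{3R}$ patterns $(\ell_r,k_r,i_r)_{r\le R}$, and a pattern determines the groups. For a fixed pattern, the event that the edge lengths strictly decrease along every group does not involve $u^0$. Its probability is at most $\prod_G1/|G|!$, because different groups $G$ use disjoint rounds. Let $w_R$ be the largest such product, and set $p_R=n^{3R}w_R$.

It remains to show that $w_R^{1/R}\to0$. Suppose the maximizing pattern has $N_\ell$ rounds of level $\ell$. They form at most $g_\ell=n^2(1+\sum_{\ell'<\ell}N_{\ell'})$ groups. A multinomial coefficient with $g_\ell$ parts is at most $g_\ell^{N_\ell}$, so
\[
w_R\le g_\ell^{N_\ell}/N_\ell!\le(eg_\ell/N_\ell)^{N_\ell}\qquad\text{whenever }N_\ell>0.
\]
Every subsequence of values of $R$ has a further subsequence along which all $N_\ell/R$ converge. Take the smallest $\ell$ with a positive limit. Then $g_\ell=o(R)$, and $w_R^{1/R}\to0$ along that subsequence.
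\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Since truncation commutes with $\Phi_\xi$, we work on $\Omega=[0,b]^J$. For a bounded measurable function $f$ on $\Omega$, define the dual norm
\[
\|f\|_*=\sup\Big\{\Big|\int f\,d\sigma\Big|:\|\sigma\|_b\le1\Big\}.
\]
It dominates the supremum norm, and $\|\one_Z\|_*\le1$ for each zone $Z$. By \eqref{eq:pull}, $\|f\circ\Phi\|_*\le\kappa\|f\|_*$ for every min-plus map $\Phi$ of $\Omega$ into itself. Zones are closed under intersection, so $\|\one_Z\sigma\|_b\le\|\sigma\|_b$ and hence $\|f\sigma\|_b\le\|f\|_*\|\sigma\|_b$. It follows that $\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*$.

The fixed points of $\Phi_\xi$ form the zone $Z_\xi=\{u\in\Omega:u_i-u_k\le\xi_{ki}\text{ for all }k,i\}$. This zone is all of $\Omega$ with probability at least $c$. Write $Kf=Df+Vf$, where
\[
D(u)=\Pr(u\in Z_\xi)\ge c,\qquad Vf(u)=\E\big[f(\Phi_\xi(u))\one\{u\notin Z_\xi\}\big].
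\]

We first bound $1/D$. For independent copies $\xi^r$ of $\xi$, we have $(1-D)^R=\E\prod_{r\le R}(1-\one_{Z_{\xi^r}})$. The product vanishes on $\Omega$ outside an event of probability at most $(1-c)^R$. In any case it is the indicator of a disjoint union of at most $(R+1)^{n^2}$ zones, obtained by locating each $u_i-u_k$ among $\xi^1_{ki},\ldots,\xi^R_{ki}$. Therefore
\[
\|1/D\|_*\le\sum_{R\ge0}(1-c)^R(R+1)^{n^2}=:C_0<\infty.
\]

Now fix a zone $Z$ and let $f_R=(D^{-1}V)^R(\one_Z/D)$. With $u^0=u$ and $u^r=\Phi_{\xi^r}(u^{r-1})$,
\[
f_R(u)=\E\bigg[\frac{\one_Z(u^R)}{D(u^R)}\prod_{r=1}^R\frac{1-\one_{Z_{\xi^r}}(u^{r-1})}{D(u^{r-1})}\bigg].
\]
For fixed arrays, each $u^r$ is a min-plus function of $u$. Each of the $R+1$ factors thus has dual norm at most $2\kappa C_0$. By Lemma~\ref{lem:records}, their product vanishes identically outside an event of probability at most $p_R$, where we set $p_0=1$. Fubini's theorem gives
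\[
\sum_{R\ge0}\|f_R\|_*\le\sum_{R\ge0}(2\kappa C_0)^{R+1}p_R=:C_1<\infty.
\]
Hence $f=\sum_R(-1)^Rf_R$ converges uniformly and $\|f\|_*\le C_1$. It satisfies $Df=\one_Z-Vf$, that is, $Kf=\one_Z$. Consequently
\[
|\sigma(Z)|=\Big|\int f\,d(\sigma K)\Big|\le C_1\|\sigma K\|_b. \qedhere
\]
\end{proof}

The next lemma uses an observation from \cite{ckc}: preventing an individual from transmitting does not change that individual's own infection time.

\begin{lem}[Dependence on the other sources]
Let $K=K_j(\rho,\mu)$ and $K'=K_j(\rho',\mu')$, and let $\nu$ be a probability distribution. For $0<\varepsilon\le b$, put $\pi=\nu K'\{\min_iu_i<\varepsilon\}$. Then
\[
\|\nu K-\nu K'\|_b\le\kappa\|\rho-\rho'\|_b+\kappa\sum_{k\ne j}\big(\|\mu_k-\mu_k'\|_{b-\varepsilon}+\pi\|\mu_k-\mu_k'\|_b\big).
\]
\label{lem:pert}
\end{lem}

\begin{proof}
First replace $\rho$ by $\rho'$. With $u$ and the other rows fixed, $\Phi_\xi(u)\wedge b$ is a min-plus function of $(\xi_{0i})_i\wedge b$. By \eqref{eq:pull}, this replacement contributes at most $\kappa\|\rho-\rho'\|_b$.

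Next replace the $\mu_k$ one at a time. Condition on $u$ and on every row except that of $k$. Let $\xi^-$ be the array with the edges leaving $k$ deleted, and let $v=\Phi_{\xi^-}(u)$. A shortest path leaves $k$ at most once, so
\[
\Phi_\xi(u)_i\wedge b=\min\Big\{b,\ v_i,\ \min_{l\in J\setminus\{k\}}\big(v_k+\tau_{kl}+d_{\xi^-}(l,i)\big)\Big\}.
\]
This is a min-plus function of $\btau_k\wedge b$. If $v_k\ge\varepsilon$, it is a min-plus function of $\btau_k\wedge(b-\varepsilon)$. Finally,
\[
v_k\ge\min_i(u_i\wedge\xi_{0i})=\min_i\Phi_\xi(u)_i,
\]
and the distribution of the right side depends only on $\nu$ and $\rho'$. Thus $\Pr(v_k<\varepsilon)\le\pi$. Applying \eqref{eq:pull} and averaging gives the term indexed by $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\|P_\theta-P_{\theta'}\|_{t^*}$. Since $d\le2$, we may assume that $\delta$ is smaller than any fixed positive constant. Constants in $O(\cdot)$ do not depend on $\theta'$.

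\emph{Step 1: external contact times.} For $t\le t^*$ and intervals $I\subseteq[0,t^*)$, define
\[
G(t)=\Pr(\min_kT_k\ge t),\qquad H_i(I)=\Pr(T_i\in I,\ T_i=\min_kT_k).
\]
These are probabilities of zones, and $G\ge G(t^*)>0$. The earliest infections are external and the external times are independent. Hence $d\Lambda_i=dH_i/G$ is the hazard measure of $\tau_{0i}$, even when there are ties. The same holds under $\theta'$, and
\[
(\Lambda_i-\Lambda_i')(I)=\int_I\frac{d(H_i-H_i')}{G}+\int_I\Big(\frac1G-\frac1{G'}\Big)dH_i'=O(\delta)
\]
uniformly in $I$. For the first integral, we used that the bounded monotone function $1/G$ is a mixture of indicators of intervals. Duhamel's identity \cite{gill} states that
\[
S_i(t)-S_i'(t)=-\int_{[0,t]}S_i(s-)\frac{S_i'(t)}{S_i'(s)}\,d(\Lambda_i-\Lambda_i')(s).
\]
The integrand is a product of two monotone functions with values in $[0,1]$. It is therefore a mixture of indicators of intervals with total weight at most one. Thus $\sup_{t<t^*}|S_i(t)-S_i'(t)|=O(\delta)$.

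\emph{Step 2: conditioning on the index case.} On $A_j$,
\[
(T_i-T_j)\wedge a=\min(T_i\wedge t^*,T_j+a)-T_j.
\]
By \eqref{eq:pull}, for a zone $Z$ the event $A_j\cap\{(T_i-T_j)_{i\ne j}\wedge a\in Z\}$ is a disjoint union of at most $\kappa$ zones in $\bT\wedge t^*$. Since $\Pr(A_j)>0$, we obtain $\|Q_j-Q_j'\|_a=O(\delta)$.

Every one-dimensional section of a zone is an interval. Replacing the external distributions one at a time and using Step 1 therefore changes the probability of any zone in $(\tau_{0i})_i\wedge t^*$ by $O(\delta)$. The preceding argument, applied to $(\tau_{0i})_i$, gives $\|\rho_j-\rho_j'\|_a=O(\delta)$.

\emph{Step 3: transmission vectors.} In this step $\rho_j'$ and $\mu_j'$ may be arbitrary distributions of positive times. The norm \eqref{eq:weighted} satisfies
\begin{equation}
\|\sigma\|_{a/m}\le|\sigma|_m\le2\kappa\|\sigma\|_a,\qquad\|\sigma\|_a\le m^{m-1}|\sigma|_m,
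\label{eq:equiv}
\end{equation}
and it is at most $2$ for a difference of probability distributions. Put $K_j=K_j(\rho_j,\mu)$, $K_j'=K_j(\rho_j',\mu')$, and
\[
\Delta=\max_k|\mu_k-\mu_k'|_m,\qquad\gamma_m=\frac1m+\max_jQ_j\{\min_iu_i<a/m\}.
\]
All differences $T_i-T_j$ are positive on $A_j$, so $\gamma_m\to0$.

Sum Lemma~\ref{lem:pert} over $b=qa/m$, with $\varepsilon=a/m$ and weights $m^{1-q}$. The norm $\|\mu_k-\mu_k'\|_0$ is zero, and the shift from $q$ to $q-1$ gains a factor $1/m$. For any probability distribution $\nu$, this gives
\begin{equation}
|\nu K_j-\nu K_j'|_m\le\kappa|\rho_j-\rho_j'|_m+n\kappa\Big(\frac1m+\nu K_j'\{\min_iu_i<a/m\}\Big)\Delta.
\label{eq:pert}
\end{equation}
Let $r=|\nu K_j'-Q_j|_m$. By \eqref{eq:equiv}, the expression in large parentheses is at most $\gamma_m+r$.

Assumption~\ref{as:pos} implies that, given $A_j$, all entries of $\xi$ are at least $a$ with positive probability. Thus Lemma~\ref{lem:inv} applies to every $K_j$ with a common constant $C_1$, and $|\nu-\mu_j|_m\le C_1|\nu K_j-Q_j|_m$. Using \eqref{eq:pert} and $\Delta\le2$, we find
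\begin{equation}
|\nu-\mu_j|_m\le C_2\big(|\nu K_j'-Q_j|_m+|\rho_j-\rho_j'|_m+\gamma_m\Delta\big),
\label{eq:key}
\end{equation}
where $C_2=C_1(1+2n\kappa)$ does not depend on $m$.

Choose $m$ with $C_2\gamma_m\le1/2$. Take $\nu=\mu_j'$, maximize over $j$, and move the last term to the left. By \eqref{eq:equiv}, there is a constant $C_3$ such that
\begin{equation}
\max_j\|\mu_j'-\mu_j\|_a\le C_3\max_j\big(\|\mu_j'K_j'-Q_j\|_a+\|\rho_j'-\rho_j\|_a\big).
\label{eq:core}
\end{equation}
This proves uniqueness in \eqref{eq:self}. For the model $\theta'$ we have $\mu_j'K_j'=Q_j'$, so Step 2 bounds the right side by $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:controlled}]
The outcome is zero exactly when $\tau_{0i}>t$ and $\tau_{ji}>t-t_j$ for every $j\ne i$. These events concern different sources and are independent. Since $t-t_j<a$, Theorem~\ref{thm:main} identifies their probabilities.
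\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Consider two models with the same observable distribution. By Step 1 above, their external distributions agree throughout follow-up. In (a), fix any $a>0$ and let $\mu_j^s$ be the distribution of $\btau_j$ given $\tau_{0j}=s$. In (b), let $a=t^*$.

Condition on $j$ being the index case at time $s$. Its transmission vector has distribution $\mu_j^s$ and is independent of the other sources. Let $K_j^s$ be the kernel that maps this vector to the subsequent outbreak. For almost every $s$ under the distribution of $\tau_{0j}$,
\begin{equation}
\mu_j^sK_j^s=\mu_j'^{\,s}K_j'^{\,s},\quad\text{and hence}\quad(\mu_j'^{\,s}-\mu_j^s)K_j^s=\mu_j'^{\,s}(K_j^s-K_j'^{\,s}).
\label{eq:cond}
\end{equation}
In (b), these identities are understood for $s<t^*$ and after truncation at $t^*-s$. The probability of a further infection within time $\varepsilon$ of the index case is at most $nB\varepsilon$.

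(a) Let $\Delta(b)=\max_j\operatorname{ess\,sup}_s\|\mu_j^s-\mu_j'^{\,s}\|_b$, with the essential supremum taken under the distribution of $\tau_{0j}$. Lemma~\ref{lem:inv} allows any joint distribution for $\xi$, so it applies to $K_j^s$ with $c=e^{-2nBa}$, uniformly in $s$. Given all of the external times, the transmission vectors are independent with distributions $\mu_k^{\tau_{0k}}$. Apply Lemma~\ref{lem:pert} conditionally on the external times, and average. Together with \eqref{eq:cond}, this gives
\begin{equation}
\Delta(b)\le C_4\big(\Delta(b-\varepsilon)+nB\varepsilon\,\Delta(b)\big),\qquad0<\varepsilon\le b\le a,
\label{eq:gronwall}
\end{equation}
with $C_4$ independent of $b$ and $\varepsilon$. Choose $\varepsilon=a/m$ with $C_4nB\varepsilon<1$. Since $\Delta(0)=0$, induction gives $\Delta(a)=0$. As $a$ is arbitrary, the distributions of the pairs agree.

(b) For index time $s$, replace $\|\cdot\|_b$ by total variation after truncation at $b\wedge(t^*-s)$. Let $\Delta(b)$ be the supremum of the resulting distances between $\mu_j^s$ and $\mu_j'^{\,s}$, over $j$ and $s<t^*$. It suffices to establish \eqref{eq:gronwall} again. The kernel $K_j^s$ now sends $u$ to the solution $w$ of
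\[
w_i=\min\Big\{u_i,\ \xi_{0i},\ \min_{k\in J\setminus\{i\}}\big(w_k+\tau_{ki}^{s+w_k}\big)\Big\},
\]
which is uniquely determined in increasing order of its coordinates. It fixes any given truncated $u$ with probability at least $c=e^{-2nBa}$.

Iterate this kernel from a fixed vector. The deterministic part of the proof of Lemma~\ref{lem:records} uses only \eqref{eq:edge} and the fact that coordinates do not increase, so it still applies. Fix a pattern. In round $r$, consider the length of edge $(k_r,i_r)$ evaluated at the source time $s+u^{r-1}_{k_r}$. Take its randomized probability integral transform, conditional on the earlier rounds. These transforms are independent and uniform. If the pattern occurs, the source time is constant within each group, so the transforms decrease along each group. The probability of $R$ successive changes is therefore at most $p_R$. The series in the proof of Lemma~\ref{lem:inv}, with any Borel set in place of $Z$, now has supremum norm at most $\sum_Rc^{-R-1}p_R$. Thus $K_j^s$ has an inverse that is bounded in total variation, uniformly in $s$.

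Next replace the sources one at a time, as in Lemma~\ref{lem:pert}. The infection time $s+v_k$ of $k$ is determined by the other sources. Given them, the vector used by $k$ has distribution $\mu_k^{s+v_k}$. It affects the truncated outbreak only through its truncation at $(b-v_k)\wedge(t^*-s-v_k)$, and not at all if this number is nonpositive. The replacement therefore contributes at most $\Delta(b-\varepsilon)+nB\varepsilon\Delta(b)$. By \eqref{eq:cond}, the right side of \eqref{eq:gronwall} bounds the distance between $\mu_j^s$ and $\mu_j'^{\,s}$ for almost every $s<t^*$. The truncated distributions are weakly continuous in $s$, and total variation is weakly lower semicontinuous. The bound thus holds for every $s<t^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Let all external times, $\tau_{23}$, $\zeta_2$, and $\zeta_3$ be independent standard exponential variables unaffected by treatment. Let $W$ be an independent Bernoulli$(1/2)$ variable. For $i=2,3$, set $\tau_{1i}(x_1,x_i)=\zeta_i$ if $W(x_1)=1$, and $\tau_{1i}(x_1,x_i)=\infty$ otherwise. All other transmission times are infinite. In the first model $W(0)=W(1)=W$. In the second, $W(0)=W$ and $W(1)=1-W$. The joint distribution of contact times is the same in both models and under all allocations.

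Take $x_1=1$ and $x_1'=0$. Then $Y_3(t;\x,\mathbf H^*_{(3)}(\x'))=0$ exactly when
\[
\tau_{03}>t,\qquad\tau_{01}+\tau_{13}(1,x_3)>t,\qquad\min\{\tau_{02},\tau_{01}+\tau_{12}(0,x_2')\}+\tau_{23}>t.
\]
Given $\tau_{01}=s$ and $W$, these events are independent. Write their probabilities as $e^{-t}$, $f_s(W(1))$, and $h_s(W(0))$. Both $f_s$ and $h_s$ are strictly decreasing if $s<t$, and constant otherwise. The probability of escaping infection in the first model exceeds that in the second by
\[
\frac{e^{-t}}2\int_0^t\big(f_s(0)-f_s(1)\big)\big(h_s(0)-h_s(1)\big)e^{-s}\,ds>0.
\]
Each of the two effects contrasts this cross-world mean with a mean under a single allocation, which is the same in both models.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
In the epidemic defining $\psi_i$, the vector of $j$ is $\btau_j(z_j,\x_{(j)})$. Theorem~\ref{thm:main}, applied at that allocation, identifies its truncated distribution. The sources are independent, so these distributions and the $S_k$ determine $\psi_i$. Given all sources but one, the event that $i$ is uninfected at $t<a$ is either empty or requires each contact time of the remaining source to exceed a number no larger than $t$. This is a zone. Replacing the $2n$ sources one at a time gives the bound for $\psi_i$. The bound for \eqref{eq:controlled} follows by replacing its factors one at a time.
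\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
A zone is an intersection of at most $n(n+1)$ half-spaces with fixed normal directions. Zones thus form a Vapnik--Chervonenkis class, over which an empirical distribution has uniform error $O_P(N^{-1/2})$ \cite{vw}. In particular, $\|\hat Q_j-Q_j\|_a=O_P(N^{-1/2})$. The Kaplan--Meier estimator has hazard measure $dH_i'/G'$ when $H_i'$ and $G'$ are the empirical versions of $H_i$ and $G$. The calculations in Steps 1 and 2 of the proof of Theorem~\ref{thm:main} therefore give the same rate for $\hat S_i$ and $\hat\rho_j$.

Consider the clusters in which $A_j$ occurs and every entry of $\xi$ is at least $a$. This event has positive probability and is independent of $\btau_j$. On it, the observed vector equals $\btau_j\wedge a$. The empirical distribution $\mu_j^\circ$ of these vectors thus belongs to $\mathcal M_j$ and satisfies $\|\mu_j^\circ-\mu_j\|_a=O_P(N^{-1/2})$. The estimator does not need to know which clusters these are. Hence
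\[
\delta_N:=\max_j\max\big\{|\hat Q_j-Q_j|_m,\ |\hat\rho_j-\rho_j|_m,\ |\mu_j^\circ-\mu_j|_m\big\}=O_P(N^{-1/2}).
\]

Let $\mu'$ be the current iterate, with error $\Delta=\max_k|\mu_k'-\mu_k|_m$, and put $K_j'=K_j(\hat\rho_j,\mu')$. By \eqref{eq:pull}, $|(\mu_j^\circ-\mu_j)K_j'|_m\le\kappa\delta_N$. Apply \eqref{eq:pert} with $\nu=\mu_j$ and with the two kernels interchanged. This gives
\begin{equation}
|\mu_jK_j'-Q_j|_m\le\kappa\delta_N+n\kappa\gamma_m\Delta.
\label{eq:forward}
\end{equation}
The updated distribution $\nu$ fits $\hat Q_j$ at least as well as $\mu_j^\circ$ does, so
\[
|\nu K_j'-Q_j|_m\le(2+2\kappa)\delta_N+n\kappa\gamma_m\Delta.
\]
By \eqref{eq:key}, the error after the update is at most $C_5(\delta_N+\gamma_m\Delta)$, where $C_5$ does not depend on $m$.

Fix $m$ with $C_5\gamma_m\le1/2$. For $N\ge m$, the algorithm uses this value, and its error after $N$ updates is at most $2C_5\delta_N+2^{1-N}$. By \eqref{eq:pull}, \eqref{eq:equiv}, and \eqref{eq:forward}, the selection criterion in step 4 is $O_P(N^{-1/2})$ at this candidate. It is no larger at $\hat\mu$. Inequality \eqref{eq:core} now gives $\max_j\|\hat\mu_j-\mu_j\|_a=O_P(N^{-1/2})$. The statement about plug-in estimators follows from Corollary~\ref{cor:split}.
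\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Zones cut at most $(N+1)^{n(n+1)}$ subsets from $N$ points. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{dgl} therefore gives
\[
\Pr(\|P_N-P_\theta\|_{t^*}>\epsilon_N)\le8(N+1)^{n(n+1)}e^{-N\epsilon_N^2/32}=\omega.
\]
Outside this event, $\theta\in\Theta_N$ and $\|P_{\theta'}-P_\theta\|_{t^*}\le2\epsilon_N$ for all $\theta'\in\Theta_N$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
(a) The first identity is \eqref{eq:controlled}. Before time $s$, the observable hazard is $\alpha$. Given that $j$ is the index case at $s$, the probability of no further infection by $s+v$ is $e^{-(n-1)\alpha v}\E e^{-(n-1)\Gamma_j(v)}$. By symmetry, each of the $n-1$ cause-specific hazards is a fraction $1/(n-1)$ of the total. Integrating gives the second identity.

(b) For $M>2$, let $\alpha=M^{-2}$ and $e^{\beta_2}=1/M$. Let $V_j=M$ with probability $1/M$, and $V_j=0$ otherwise. Take $i=3$, $\bh=(t_1,t_2)=(1,2)$, $t=M$, and $x_2=x_3=0$. By \eqref{eq:controlled}, changing $x_1$ from $0$ to $1$ strictly lowers the controlled risk.

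Put $W=M^{-x_1}V_1$. Given $T_1=1$, $T_2=2$, and $T_3>2$, the likelihood of $W$ is proportional to $(\alpha+W)e^{-2W}$, while $V_2$ keeps its marginal distribution. Using the argument of (a) on the interval $[1,2]$, we obtain
\[
1-g_3(M;\x,\bh)=e^{-\alpha M}\big(\E e^{-2W}\big)^{1/2}\,\E e^{-V_2(M-2)}\cdot\frac{\E[(\alpha+W)e^{-MW}]}{\E[(\alpha+W)e^{-2W}]}.
\]
As $M\to\infty$, the first three factors tend to one for both values of $x_1$. If $x_1=0$, the numerator and denominator are both asymptotic to $M^{-2}$, so $g_3\to0$. If $x_1=1$, the numerator is asymptotic to $M^{-2}$ and the denominator is at least $e^{-2}/M$, so $g_3\to1$. The contrast of $g_3$ therefore tends to one. For fixed $M$, all of these expressions are continuous in the lower value of $V_j$, so that value may also be taken strictly positive.
\end{proof}

\end{document}
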